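\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
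\newcommand{\bzero}{\mathbf{0}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Optimal Error Exponents of Adaptive Compression in Gaussian Signal-Plus-Noise Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how reliably a zero-mean Gaussian signal can be classified or detected from $m$ adaptively chosen scalar linear measurements of bounded norm in Gaussian noise. For a fixed number of classes with covariance eigenvalues in a fixed compact interval of $(0,\infty)$, the optimal error exponent equals the value of an explicit deterministic game up to $O(m^{9/10})$, uniformly in the dimension. For detection, with any signal covariance, the optimal exponent is asymptotic to the optimal net information gain whenever that gain and $m$ both grow. We also give two-class examples in which every fixed design loses an arbitrarily large factor in the exponent.
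\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} a signal $\bx\in\real^N$ belong to one of $M\ge2$ equally likely classes, with distribution $\Nc(\bzero,\bP_i)$ in class $i$. The signal is drawn once and observed through
\begin{equation}\label{model}
y_k=\ba_k^T\bx+w_k,\qquad \|\ba_k\|\le1,\qquad k=1,\ldots,m,
\end{equation}
where the $w_k$ are $\Nc(0,1)$, independent of each other and of $\bx$. A \emph{policy} selects the compressor $\ba_k$ as a Borel function of $y_1,\ldots,y_{k-1}$. A \emph{fixed design} selects all compressors in advance. After the last measurement we guess the class. Define the optimal \emph{error exponent}
\[
E_m:=-\log\,\inf\Pr(\text{wrong guess}),
\]
with the infimum over all policies and decision rules. Logarithms are natural, and we do not divide by $m$. Randomization does not change $E_m$, because one can condition on the random seed.

Model (\ref{model}) is the whitened form of the scalar signal-plus-noise model $y_k=\ba_k^T(\bH\bx+\bn_k)+w_k$ of Liu, Chong, and Scharf \cite{LCS}. To see this, let $\bH$ have full column rank, let the independent Gaussian noises $\bn_k$ and $w_k$ have covariances $\bR_{nn}$ and $\sigma_w^2>0$, and put $\bS=\bR_{nn}+\sigma_w^2\bI$. Dividing $y_k$ by its noise standard deviation gives $\bc^T\bH\bx$ plus unit noise, where $\bc$ ranges over $\{\bc^T\bS\bc\le1\}$. Replacing $\bx$ by $(\bH^T\bS^{-1}\bH)^{1/2}\bx$ then gives (\ref{model}). All covariances below refer to the whitened signal.

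For a single class with covariance $\bP$, the criterion in \cite{LCS} is the \emph{net information gain}
\begin{equation}\label{gain}
G(\bP,\bQ):=\tfrac12\log\det(\bI+\bP\bQ),\qquad \bQ=\sum_{k=1}^m\ba_k\ba_k^T .
\end{equation}
Let $\Qc_m$ be the set of all such $\bQ$, and let $H_O:=\max_{\bQ\in\Qc_m}G(\bP,\bQ)$. As observed in \cite{LCS}, this criterion does not involve the measured values. It therefore leads to a deterministic dynamic program, in which feedback has no role.

Three questions arise when the goal is a correct decision. What is the best error exponent of an adaptive policy? How is it related to information gain? How much is lost by ignoring the measured values?

Section~\ref{sec:probe} introduces a short data-dependent measurement that we call a probe. Section~\ref{sec:opt} uses it to prove the main result, Theorem~\ref{thm:main}: for fixed $M$ and covariance eigenvalues bounded above and away from zero, $E_m$ is within $O(m^{9/10})$ of the value of a deterministic game built from (\ref{gain}). Section~\ref{sec:closed} gives explicit exponents. In particular, for testing $\bx=\bzero$ against $\bx\sim\Nc(\bzero,\bP)$, with no restriction on $\bP$,
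\[
H_O-5H_O^{2/3}-H_O/m\ \le\ E_m\ \le\ H_O+\log2 .
\]
Section~\ref{sec:ex} shows by examples that fixed designs can fall far short of these exponents.

\section{Probing Policy}\label{sec:probe}

\subsection{Preliminaries}

Except in the detection problem, we assume that
\begin{equation}\label{assume}
\alpha\bI\preceq\bP_i\preceq\beta\bI\quad(i=1,\ldots,M),\qquad 0<\alpha\le\beta<\infty .
\end{equation}
Put $\kappa:=\beta/\alpha$ and $\gamma:=\beta/(2\alpha^2)$. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $M,\alpha,\beta$. They never depend on $N$.

Let $\Delta$ be the probability simplex in $\real^M$, and identify class $i$ with the vertex $e_i$. For a \emph{weight} $s\in\Delta$ and $\bQ\succeq0$, define
\[
\bJ_s:=\sum_is_i\bP_i^{-1},\quad \bP_s:=\bJ_s^{-1},\quad
\bC_s(\bQ):=(\bJ_s+\bQ)^{-1},\quad G_s(\bQ):=G(\bP_s,\bQ).
\]
The harmonic mean $\bP_s$ also satisfies (\ref{assume}), so $\bJ_s\preceq\kappa\bJ_{s'}$ for all $s,s'$. The central quantity is
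\begin{equation}\label{F}
F_s(\bQ):=\sum_is_iG_i(\bQ)-G_s(\bQ),
\end{equation}
the average information gain of the classes minus the gain of their harmonic mean.

For a vector $\ba$, write $v_s:=1+\ba^T\bC_s(\bQ)\ba$ and $\bu_s:=\bC_s(\bQ)\ba/\sqrt{v_s}$. The rank-one update formulas give
\begin{equation}\label{update}
G_s(\bQ+\ba\ba^T)=G_s(\bQ)+\tfrac12\log v_s,\qquad
\bC_s(\bQ+\ba\ba^T)=\bC_s(\bQ)-\bu_s\bu_s^T .
\end{equation}
We also have
\begin{equation}\label{small}
v_s\le\kappa v_{s'},\qquad \bu_s^T\bJ_s\bu_s\le\bu_s^T(\bJ_s+\bQ)\bu_s=1-1/v_s\le1 .
\end{equation}

Now fix a policy. After $k$ measurements, put $\bQ_k:=\sum_{j\le k}\ba_j\ba_j^T$, $\bb_k:=\sum_{j\le k}y_j\ba_j$, and
\[
\Phi_{s,k}(\bx):=\bx^T\bJ_s\bx+\sum_{j\le k}(y_j-\ba_j^T\bx)^2 .
\]
This function is minimized at $\hx_s:=\bC_s\bb_k$, where $\bC_s=\bC_s(\bQ_k)$. Call its minimum $q_s$. Under the prior $\Nc(\bzero,\bP_s)$, the posterior of $\bx$ is $\Nc(\hx_s,\bC_s)$. Integrating out $\bx$ shows that the density of $(y_1,\ldots,y_k)$ is
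\begin{equation}\label{density}
p_s=(2\pi)^{-k/2}\exp\big(-G_s(\bQ_k)-q_s/2\big).
\end{equation}
This is valid for adaptive policies, since the compressors are fixed once the outputs are given.

\begin{lem}\label{lem:like}
The quantity $q_s$ is nondecreasing in $k$ and has the $\chi_k^2$ distribution under $p_s$. It satisfies $q_s\le\kappa q_{s'}$ and $\|\hx_s\|^2\le\beta q_s$. Moreover, with $\bg_i:=(\bJ_i-\bJ_s)\hx_s$,
\begin{equation}\label{identity}
\prod_ip_i^{s_i}=p_s\exp\big(-F_s(\bQ_k)+U_s\big),\qquad
U_s:=\tfrac12\sum_is_i\,\bg_i^T\bC_i\bg_i\ge0 .
\end{equation}
\end{lem}
\begin{IEEEproof}
The monotonicity and the two inequalities follow from the definition of $\Phi_{s,k}$. By (\ref{update}) and (\ref{density}), each increment of $q_s$ is the square of a standardized innovation. These innovations are independent $\Nc(0,1)$ variables under $p_s$.

Since $(\bJ_i+\bQ_k)\hx_s-\bb_k=\bg_i$, we have
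\begin{equation}\label{means}
\hx_s-\hx_i=\bC_i\bg_i .
\end{equation}
Hence $q_s=\sum_is_i\Phi_{i,k}(\hx_s)=\sum_is_iq_i+2U_s$. Substitution in (\ref{density}) gives (\ref{identity}).
\end{IEEEproof}

\subsection{Sequential Scalar Measurements for Testing}

The choice of fixed linear observables for two Gaussian classes goes back to Kadota and Shepp \cite{KS}. Error bounds and fixed designs for Gaussian mixtures appear in \cite{RRCR}. Adaptive rules for mixtures are developed in \cite{DYCS,BPX,ERC}. These rules optimize a one-step information or variance criterion. To our knowledge, the optimal adaptive error exponent in (\ref{model}) has not been determined before. For detection, Arias-Castro \cite{AC} showed that adaptivity does not substantially lower the minimax signal strength needed for reliable testing. Our concern is the rate at which the error decays.

More is known when the observations are conditionally independent given the class and the controls, as happens if a fresh signal is drawn for each measurement \cite{CXL}. For two classes, feedback then leaves the exponent unchanged \cite{Hay,NAV}. For more classes it can help, and \cite{NAV} gives upper and lower bounds. A multistage variational formula for the related problem of fixed-budget best-arm identification is given in \cite{KTH}. These results do not apply to (\ref{model}), where all measurements share one high-dimensional signal.

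This shared signal is what feedback can exploit. By (\ref{means}), the term $U_s$ measures how much the classes disagree about the posterior mean of $\bx$. It can be of order $m$, yet it involves only $M$ directions, which the sensor can compute from its data.

A \emph{probe} of weight $s$ and length $t$ computes $\bg_1,\ldots,\bg_M$ from the current history and then applies each compressor $\bg_i/\|\bg_i\|$ exactly $t$ times. If $\bg_i=\bzero$, it uses the zero compressor instead. For $M=2$, its direction is a linear discriminant of Anderson and Bahadur \cite{AB} for the two posteriors. Testing along an estimate of the signal also appears in \cite{HN}. The next lemma shows that a probe cancels $U_s$ at small cost.

\begin{lem}\label{lem:probe}
Start from any history with matrix $\bQ$. Apply a list of compressors, determined by that history, which raises $\bQ$ to $\bQ'$. Then apply a probe of weight $s$ and length $t$. Let $p_i^{\rm all}$ be the conditional density of all the new outputs in class $i$, and let $p_s^{\rm list}$ be that of the list outputs under the prior $\Nc(\bzero,\bP_s)$. Then
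\[
\int\prod_i(p_i^{\rm all})^{s_i}\,d(\text{probe outputs})
\le p_s^{\rm list}\exp\big(-F_s(\bQ')+F_s(\bQ)+\gamma q_s/t\big),
\]
where $q_s$ is evaluated just before the probe.
\end{lem}
\begin{IEEEproof}
Condition on the history just before the probe. Averaging and rescaling the probe outputs gives $Y_i=\bg_i^T\bx+\nu_i$, with independent noises $\nu_i\sim\Nc(0,\|\bg_i\|^2/t)$. Put $\phi_i:=Y_i-\sum_js_jY_j$ and $\bar\nu:=\sum_js_j\nu_j$. Then $\sum_is_i\phi_i=0$. Also $\phi_i=\bg_i^T\bx+\nu_i-\bar\nu$, because $\sum_js_j\bg_j=\bzero$. By H\"older's inequality and (\ref{means}),
\begin{align*}
\log\int\prod_i(p_i^{\rm probe})^{s_i}
&=\log\int\prod_i(p_i^{\rm probe}e^{\phi_i})^{s_i}
\le\sum_is_i\log\EX_ie^{\phi_i}\\
&=\sum_is_i\Big(\bg_i^T\hx_i+\tfrac12\bg_i^T\bC_i\bg_i+\tfrac12\EX(\nu_i-\bar\nu)^2\Big)\\
&\le-U_s+\frac1{2t}\sum_is_i\|\bg_i\|^2\le-U_s+\gamma q_s/t .
\end{align*}
The last step uses $\|\bJ_i-\bJ_s\|\le1/\alpha$. Next, divide (\ref{identity}) at the end of the list by (\ref{identity}) at its start. Since the initial value of $U_s$ is nonnegative,
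\[
\prod_i(p_i^{\rm list})^{s_i}\le p_s^{\rm list}\exp\big(-F_s(\bQ')+F_s(\bQ)+U_s\big).
\]
Combining the two bounds proves the lemma.
\end{IEEEproof}

\section{Optimal Policy and Chernoff-Optimal Policy}\label{sec:opt}

\subsection{Optimal Policy}

Define a score vector $z(\bQ,\ba,s)\in\real^M$ by
\begin{equation}\label{score}
z_i(\bQ,\ba,s):=\frac12\log\frac{v_i}{v_s}+\frac12\bu_s^T(\bJ_i-\bJ_s)\bu_s .
\end{equation}
It represents the tangent plane at $s$ of the per-stage increment
$f(s):=F_s(\bQ+\ba\ba^T)-F_s(\bQ)$.

\begin{lem}\label{lem:score}
For all $\bQ\succeq0$, all $\ba\in\real^N$ of any length, and all $s,s'\in\Delta$,
\begin{equation}\label{proper}
s\cdot z(\bQ,\ba,s')\ \ge\ s\cdot z(\bQ,\ba,s)=f(s).
\end{equation}
Moreover, $0\le z_i\le\kappa$, and hence $0\le f(s)\le\kappa$.
\end{lem}
\begin{IEEEproof}
We have $2f(s)=\sum_is_i\log v_i-\log v_s$, which gives the equality. The derivative of $\log v_s$ when $\bJ_s$ moves in a symmetric direction $\bD$ is $-\bu_s^T\bD\bu_s$. Thus the derivative of $f$ in direction $e_i-s$ is $z_i-f(s)$, and the inequality will follow from concavity of $f$.

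Write $\log v_s=\log\det(\bJ_s+\bQ+\ba\ba^T)-\log\det(\bJ_s+\bQ)$. With $\bC=\bC_s(\bQ)$ and $\bC'=\bC_s(\bQ+\ba\ba^T)\preceq\bC$, its second derivative in direction $\bD$ is
\[
\tr(\bC\bD\bC\bD)-\tr(\bC'\bD\bC'\bD)=\tr\big((\bC-\bC')\bD(\bC+\bC')\bD\big)\ge0 .
\]
So $f$ is concave. Taking $s=e_i$ in (\ref{proper}) gives $z_i\ge0$. Finally, (\ref{small}) gives $2z_i\le\log\kappa+\kappa-1$.
\end{IEEEproof}

Consider an $m$-round game between a designer and nature. In round $k$ the designer announces $\ba_k$ with $\|\ba_k\|\le1$, and nature replies with $s^{(k)}\in\Delta$. The designer receives the second smallest coordinate of the total score. With $\psi(\ell):=\min_{i<j}\max(\ell_i,\ell_j)$, the value is
\begin{equation}\label{game}
V_m:=\max_{\ba_1}\min_{s^{(1)}}\cdots\max_{\ba_m}\min_{s^{(m)}}\
\psi\Big(\sum_{k=1}^mz(\bQ_{k-1},\ba_k,s^{(k)})\Big).
\end{equation}
The $i$th coordinate of the score can be read as the evidence against class $i$. The function $\psi$ appears because a correct decision requires evidence against all classes but one.

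The game contains no signal, noise, or measured values. Its action sets are compact and its payoff is continuous, so both players have optimal Borel strategies by backward induction. By Lemma~\ref{lem:score}, $0\le V_m\le\kappa m$.

\begin{thm}\label{thm:main}
Suppose that the $M$ classes are zero-mean Gaussian and satisfy (\ref{assume}). There is a constant $C=C(M,\alpha,\beta)$ such that, for all $N$ and $m$,
\[
V_m-Cm^{9/10}\ \le\ E_m\ \le\ V_m+Cm^{3/4}.
\]
The lower bound is attained by a policy that takes its measurements in $O(m^{2/5})$ batches.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The covariances need not commute, and no relation between $m$ and $N$ is required. We do not claim that $V_m$ can be computed in polynomial time in general. The next subsection gives a related criterion with a simpler optimum, and Section~\ref{sec:closed} gives explicit cases.

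\subsection{Chernoff-Optimal Policy}

For $s\in\Delta$, let $\mathcal C_m(s)$ be the supremum over policies of $-\log\int\prod_ip_i^{s_i}$. For $M=2$ this is the largest attainable Chernoff distance of order $s$.

\begin{thm}\label{thm:chernoff}
Under the assumptions of Theorem~\ref{thm:main}, for every $s\in\Delta$,
\[
\max_{\bQ\in\Qc_m}F_s(\bQ)-C\sqrt m\ \le\ \mathcal C_m(s)\ \le\ \max_{\bQ\in\Qc_m}F_s(\bQ).
\]
The lower bound is attained by a fixed design followed by at most one probe. The function $F_s$ is concave in $\bQ$, and for $m\ge N$ the maximization is a convex program.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:chernoff}.
\end{IEEEproof}

For comparison, a Gaussian integral shows that the Chernoff distance of a fixed design with $M=2$ is
\begin{equation}\label{fixed}
G(s_2\bP_1+s_1\bP_2,\bQ)-s_2G_1(\bQ)-s_1G_2(\bQ).
\end{equation}
Thus a fixed design compares the classes with an arithmetic mean of their covariances, whereas feedback compares them with a harmonic mean.

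\begin{rem}\label{rem:bounds}
Let $[i,j]$ be the edge of $\Delta$ joining $e_i$ and $e_j$. Then
\begin{equation}\label{sandwich}
\max_{\bQ\in\Qc_m}\min_{i<j}\max_{s\in[i,j]}F_s(\bQ)\ \le\ V_m\ \le\
2\min_{i<j}\max_{\bQ\in\Qc_m}F_{(e_i+e_j)/2}(\bQ).
\end{equation}
For the lower bound, let the designer play a fixed list. Summing (\ref{proper}) shows that the total score $\ell$ satisfies $s\cdot\ell\ge F_s(\bQ)$ for every $s$. For the upper bound, let nature always play $s=(e_i+e_j)/2$, so that $\psi(\ell)\le\ell_i+\ell_j=2F_s(\bQ_m)$. In particular, for $M=2$ and $m\ge N$, one convex program determines $V_m$ within a factor of two.
\end{rem}

\section{When Maximizing Information Gain Is Optimal}\label{sec:closed}

We now give cases in which the designs of \cite{LCS}, supplemented by probes, attain the optimal exponent. The first is detection of a signal in noise. Assumption (\ref{assume}) is not needed there.

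\begin{thm}\label{thm:detect}
Let the two classes be $\bx=\bzero$ and $\bx\sim\Nc(\bzero,\bP)$, with $\bP\succeq0$ arbitrary. For all $N$ and $m$,
\[
H_O-5H_O^{2/3}-H_O/m\ \le\ E_m\ \le\ H_O+\log2 .
\]
More generally, any fixed design with net information gain $\Gamma$ can be converted into a two-batch policy with $m$ measurements and error exponent at least $\Gamma-5\Gamma^{2/3}-\Gamma/m$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:detect}.
\end{IEEEproof}

Hence $E_m/H_O\to1$ whenever $m\to\infty$ and $H_O\to\infty$. This gives the net information gain an operational meaning. If the greedy design of \cite{LCS} has gain $H_G$, its converted version attains at least the fraction $H_G/H_O-o(1)$ of the best exponent among all policies. For nonsingular $\bP$, the value $H_O$ can be computed from the optimal frame completions of \cite{FMP}.

At a fixed false-alarm level, the same mechanism works for non-Gaussian signals.

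\begin{thm}\label{thm:sym}
Test $\bx=\bzero$ against any prior under which $\bx$ and $-\bx$ have the same law. Put
\[
\Lambda_m:=\max_{\bQ\in\Qc_m}\big(-\log\EX e^{-\bx^T\bQ\bx/2}\big),
\]
and require a false-alarm probability of at most $\delta\in(0,1)$. Every policy with $m$ measurements has miss probability at least $(1-\delta)e^{-\Lambda_m}$. For each integer $t\ge1$, some two-batch policy with $m+t$ measurements has miss probability at most $(2/\delta)\exp\big(-\Lambda_m+2m/(\delta t)\big)$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:detect}.
\end{IEEEproof}

Finally, the game can be solved for any number of white classes.

\begin{thm}\label{thm:white}
Suppose that $\bP_i=\lambda_i\bI$ with $\lambda_i>0$, and that $m\le N$. Then
\[
V_m=\frac m2\min_{i<j}\max_{0\le\theta\le1}
\log\frac{(1+\lambda_i)^\theta(1+\lambda_j)^{1-\theta}}
{1+\big(\theta/\lambda_i+(1-\theta)/\lambda_j\big)^{-1}} .
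\]
Playing $m$ orthonormal vectors, as the greedy design does, is optimal for the designer.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:white}.
\end{IEEEproof}

\section{When Fixed Designs Are Not Optimal}\label{sec:ex}

Let $E_m^{\rm fix}$ be the optimal exponent over fixed designs. For two classes, put $\rho:=\int\sqrt{p_1p_2}$. The Cauchy--Schwarz inequality gives $\rho^2\le2\int\min(p_1,p_2)$. The error probability is therefore at least $\rho^2/4$, and the exponent of a design is at most $-2\log\rho+\log4$.

\subsection{An Example with a White Signal}

Test $\bx=\bzero$ against $\Nc(\bzero,\lambda\bI)$, with $N\ge m$. Let $\mu_n$ be the eigenvalues of $\bQ$. By (\ref{fixed}),
\[
-\log\rho=\frac14\sum_n\log\Big(1+\frac{(\lambda\mu_n)^2}{4(1+\lambda\mu_n)}\Big)\le\frac{\lambda m}{16}.
\]
So $E_m^{\rm fix}\le\lambda m/8+\log4$, whereas Theorem~\ref{thm:detect} gives $E_m\sim\frac m2\log(1+\lambda)$. At $\lambda=1$, the exponent per measurement is asymptotically at most $0.125$ without feedback and about $0.347$ with it. A fixed design achieves the information gain $H_O$, but turning that gain into an error exponent requires feedback.

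\subsection{An Example with an Unbounded Gap}

Let $N=2m$ and $0<\delta\le1$, and take the two covariances
\[
\bP_\pm=\begin{bmatrix}\bI_m&\pm\sqrt{\delta/2}\,\bI_m\\ \pm\sqrt{\delta/2}\,\bI_m&\delta\bI_m\end{bmatrix}.
\]
They satisfy (\ref{assume}) with $\alpha=\delta/4$ and $\beta=2$. The signal has a strong half and a weak half, and the class is the sign of their correlation.

The equally weighted harmonic mean is $\frac12\operatorname{Diag}(\bI_m,\delta\bI_m)$. If $\bQ$ projects onto the strong half, then $F_s(\bQ)=\frac m2\log2-\frac m2\log\frac32$. Theorem~\ref{thm:main} and (\ref{sandwich}) give
\[
E_m\ge\tfrac m2\log\tfrac43-O(m^{9/10}).
\]

Now take a fixed design whose compressors are the rows of $[\bA_1\ \bA_2]$. The output covariances are $\bK\pm\bW$, where
\[
\bK=\bI+\bA_1\bA_1^T+\delta\bA_2\bA_2^T,\qquad
\bW=\sqrt{\delta/2}\,(\bA_1\bA_2^T+\bA_2\bA_1^T).
\]
Put $\bX=\bK^{-1/2}\bW\bK^{-1/2}$. Since $\pm\bW\preceq\bK/\sqrt2$, we have $\bX^2\preceq\bI/2$. Since $\|\bK^{-1/2}\bA_1\|\le1$ and $\|\bK^{-1/2}\bA_2\|_F^2\le m$, we have $\|\bX\|_F^2\le2\delta m$. Hence
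\[
-\log\rho=-\tfrac14\log\det(\bI-\bX^2)\le\tfrac12\|\bX\|_F^2\le\delta m .
\]
Thus $E_m^{\rm fix}\le2\delta m+\log4$. For each fixed $\delta$,
\[
\liminf_{m\to\infty}\frac{E_m}{E_m^{\rm fix}}\ge\frac{\log(4/3)}{4\delta},
\]
which is arbitrarily large for small $\delta$. After reading the strong half, an adaptive sensor knows the one direction of the weak half in which the posterior means differ, and can concentrate its remaining measurements there.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $p_{(2)}$ be the second largest of the output densities $p_1,\ldots,p_M$. For a given policy, the least error probability is $\frac1M\int(\sum_ip_i-\max_ip_i)$, and
\begin{equation}\label{second}
\frac{p_{(2)}}M\ \le\ \frac1M\Big(\sum_ip_i-\max_ip_i\Big)\ \le\ p_{(2)} .
\end{equation}
The function $\psi$ is nondecreasing in each coordinate, and adding $c$ to every coordinate adds $c$ to $\psi$.

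Both halves of the proof make a real process track a simulated play of the game. The tracking rule comes from Blackwell's approachability theorem \cite{Bla}, and the use of a simulated guide follows Krasovskii and Subbotin \cite{KrS}. For $d\in\real^M$, let $d_+$ be its coordinatewise positive part. Put $\sigma(d):=d_+/\|d_+\|_1$, with $\sigma(d):=e_1$ if $d_+=0$. For every $\eta\in\real^M$,
\begin{equation}\label{track}
\|(d+\eta)_+\|^2\le\|d_++\eta\|^2=\|d_+\|^2+2\|d_+\|_1\,\sigma(d)\cdot\eta+\|\eta\|^2 .
\end{equation}

\subsection{The Upper Bound}

Fix a policy. We construct a law for its outputs under which two classes remain plausible.

\emph{Step 1: choice of weights.} Let $n=\lceil\sqrt m\rceil$, and split time into at most $n$ blocks of length at most $n$. Along any output sequence, regard the policy's compressors as the designer's moves. Let $\tilde\ell^k$ be the score after $k$ rounds when nature replies optimally. Then $\psi(\tilde\ell^m)\le V_m$.

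Define a second score $\ell^k:=\sum_{j\le k}z(\bQ_{j-1},\ba_j,s^{(j)})$. Here, throughout a block that starts after time $l$, we use the constant weight $s^{(k)}=\sigma(\ell^l-\tilde\ell^l)$. By Lemma~\ref{lem:score}, the increment $\eta$ of $\ell-\tilde\ell$ over that block satisfies $s^{(k)}\cdot\eta\le0$ and $\|\eta\|^2\le M\kappa^2n^2$. By (\ref{track}), $\|(\ell^m-\tilde\ell^m)_+\|^2\le M\kappa^2n^3$. So, for every output sequence,
\begin{equation}\label{guide}
\psi(\ell^m)\le V_m+O(m^{3/4}).
\end{equation}

\emph{Step 2: the output law.} Let $v^{(k)}$ and $\bu_k$ be $v_s$ and $\bu_s$ evaluated at $(\bQ_{k-1},\ba_k,s^{(k)})$. With independent $\Nc(0,1)$ variables $\xi_k$ and $\bx_0=\bzero$, generate
\[
y_k=\ba_k^T\bx_{k-1}+\sqrt{v^{(k)}}\,\xi_k,\qquad \bx_k=\bx_{k-1}+\xi_k\bu_k .
\]
The quantities $\ba_k,s^{(k)},v^{(k)},\bu_k,\bx_{k-1}$ depend only on earlier outputs. The outputs therefore have density
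\[
r=\prod_k(2\pi v^{(k)})^{-1/2}e^{-\xi_k^2/2}.
\]

Fix a class $i$. Put $\bD_k:=\bJ_i-\bJ_{s^{(k)}}$ and $\bh_k:=(\bJ_i+\bQ_k)\bx_k-\bb_k$, which is half the gradient of $\Phi_{i,k}$ at $\bx_k$. We have
\[
y_k-\ba_k^T\bx_k=\xi_k/\sqrt{v^{(k)}},\qquad
(\bJ_{s^{(k)}}+\bQ_{k-1})\bu_k=\ba_k/\sqrt{v^{(k)}} .
\]
These relations and the equality in (\ref{small}) give
\begin{align}
\bh_k&=\bh_{k-1}+\xi_k\bD_k\bu_k,\label{hrec}\\
\Phi_{i,k}(\bx_k)&=\Phi_{i,k-1}(\bx_{k-1})+2\xi_k\bu_k^T\bh_{k-1}+\xi_k^2(1+\bu_k^T\bD_k\bu_k).\nonumber
\end{align}
Use $q_i\le\Phi_{i,m}(\bx_m)$ in (\ref{density}), and expand $G_i(\bQ_m)$ by (\ref{update}). Comparison with (\ref{score}) yields
\begin{equation}\label{change}
\log\frac r{p_i}\le\ell_i^m+X_i,\qquad
X_i:=\sum_{k=1}^m\Big(\tfrac12(\xi_k^2-1)\bu_k^T\bD_k\bu_k+\xi_k\bu_k^T\bh_{k-1}\Big).
\end{equation}

\emph{Step 3: concentration.} Under $r$, the summands of $X_i$ are martingale differences. By (\ref{small}), $|\bu_k^T\bD_k\bu_k|\le\kappa$ and $\|\bu_k\|^2\le\beta$. Therefore
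\[
\EX X_i^2\le\tfrac12\kappa^2m+\sum_k\EX(\bu_k^T\bh_{k-1})^2 .
\]
Also $\|\bD_k\bu_k\|^2\le2\gamma$, so (\ref{hrec}) gives $\EX\|\bh_k-\bh_l\|^2\le2\gamma(k-l)$ for $k\ge l$, with $\bh_0=\bzero$.

Consider a block starting after time $l$. Its weight is constant, so (\ref{update}) telescopes to $\sum_{k\in\rm block}\bu_k\bu_k^T\preceq\beta\bI$ on every path. Writing $\bh_{k-1}=\bh_l+(\bh_{k-1}-\bh_l)$, we get
\[
\sum_{k\in\rm block}\EX(\bu_k^T\bh_{k-1})^2
\le2\beta\,\EX\|\bh_l\|^2+2\beta\sum_{k\in\rm block}\EX\|\bh_{k-1}-\bh_l\|^2
\le4\beta\gamma(m+n^2).
\]
Summing over blocks gives $\EX X_i^2=O(m^{3/2})$.

By Chebyshev's inequality, $\max_iX_i\le Cm^{3/4}$ on an event of $r$-probability at least $1/2$. On that event, (\ref{guide}) and (\ref{change}) give $p_{(2)}\ge r\exp(-V_m-O(m^{3/4}))$. Integrating and using (\ref{second}) proves $E_m\le V_m+O(m^{3/4})$.

\subsection{The Lower Bound}

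Set
\[
R=\lceil m^{2/5}\rceil,\qquad t=\lceil\sqrt m\rceil,\qquad n=\lfloor m/R\rfloor-Mt,\qquad B=m^{7/10}.
\]
We may assume that $m$ is large enough for $n\ge1$ and $\kappa n\le B$. Smaller $m$ are covered by increasing $C$, since $V_m\le\kappa m$. The policy uses $R$ blocks, each consisting of $n$ compressors and one probe. It takes $R(n+Mt)\le m$ measurements in $2R$ batches, and $m-Rn=O(m^{9/10})$.

\emph{Step 1: the policy.} The policy simulates the $m$-round game, with the designer playing optimally. Let $\ell^j$ be the simulated score after $jn$ rounds. Block $j$ will also produce a vector $\zeta^j\in[0,\infty)^M$ from its outputs. Define the deficit $d^j:=\ell^j-\sum_{l\le j}\zeta^l$, with $d^0=0$.

In block $j$, put $s=\sigma(d^{j-1})$. Simulate the next $n$ rounds with nature always replying $s$. Apply the resulting $n$ compressors to the signal, and then apply a probe of weight $s$ and length $t$.

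By (\ref{proper}), $A_j:=s\cdot(\ell^j-\ell^{j-1})$ is the increment of $F_s$ between the simulated matrices. Before and after the $n$ compressors, the real matrix exceeds the simulated one by the contribution of earlier probes. This is a sum of at most $MR$ positive semidefinite matrices of rank at most one. By Lemma~\ref{lem:score}, adding it raises $F_s$ by an amount in $[0,\kappa MR]$. The real increment of $F_s$ is therefore at least $A_j-\kappa MR$.

Let $p_i^j$ be the conditional density of the block's outputs in class $i$. Put $\varepsilon_j:=\kappa MR+\gamma q_s/t$, with $q_s$ evaluated just before the probe, and define
\[
r^j:=\max\Big\{e^{A_j-\varepsilon_j}\prod_i(p_i^j)^{s_i},\ p_1^j,\ldots,p_M^j\Big\},
\qquad \zeta_i^j:=\log\frac{r^j}{p_i^j}\ge0 .
\]
This completes the definition of the policy.

By Lemma~\ref{lem:probe}, the first term in the maximum has integral at most one. Hence $\int r^j\le M+1$ for every past. Also $s\cdot\zeta^j\ge A_j-\varepsilon_j$, that is,
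\begin{equation}\label{drift}
\sigma(d^{j-1})\cdot(d^j-d^{j-1})\le\varepsilon_j .
\end{equation}
With $r:=\prod_jr^j$ and $Z:=\sum_j\zeta^j$, we have
\begin{equation}\label{ref}
p_i=re^{-Z_i},\qquad p_{(2)}=re^{-\psi(Z)},\qquad\int r\le(M+1)^R .
\end{equation}

\emph{Step 2: removing large outputs.} Let $\Gc$ be the event that the final value of $q_1$ is at most $8\kappa^2m$. By Lemma~\ref{lem:like}, in every class,
\begin{equation}\label{bad}
\Pr(\Gc^c)\le\Pr(\chi_m^2>8\kappa m)\le2^{m/2}e^{-2\kappa m}\le e^{-\kappa m}\le e^{-V_m}.
\end{equation}
On $\Gc$, every $q_s$ at every time is at most $8\kappa^3m$, so $\varepsilon_j=O(\sqrt m)$. By (\ref{update})--(\ref{density}), we also have $|Z_i-Z_l|=|\log(p_i/p_l)|=O(m)$ on $\Gc$.

\emph{Step 3: tracking.} We claim that
\begin{equation}\label{claim}
\psi(Z)\ge V_m-O(m^{9/10})\qquad\text{on }\Gc .
\end{equation}
This is immediate if $\min_iZ_i\ge\kappa m$. Otherwise Step 2 gives $\sum_iZ_i=O(m)$. Call block $j$ \emph{exceptional} if $\max_i\zeta_i^j>B$. Since all $\zeta_i^j$ are nonnegative, the number $L$ of exceptional blocks is $O(m/B)$.

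Let $\omega_j:=\|d_+^j\|$ and $\omega:=\max_j\omega_j$. In every block, each coordinate of $d^j-d^{j-1}$ is at most $\kappa n$. Thus $\omega_j-\omega_{j-1}\le\sqrt M\kappa n$, and
\[
\omega_j^2-\omega_{j-1}^2\le2\sqrt M\,\omega\kappa n .
\]
In a nonexceptional block these coordinates have absolute value at most $B$. Then (\ref{track}) and (\ref{drift}) give
\[
\omega_j^2-\omega_{j-1}^2\le2\sqrt M\,\omega\varepsilon_j+MB^2 .
\]
Use the first bound for exceptional blocks and the second for the others. Summing up to a block where $\omega_j=\omega$ gives
\[
\omega^2\le2\sqrt M\,\omega\Big(\kappa nL+\sum_j\varepsilon_j\Big)+RMB^2
=O(m^{9/10})\,\omega+O(m^{9/5}).
\]
Hence $\omega=O(m^{9/10})$, and $Z_i\ge\ell_i^R-\omega$ for every $i$.

The designer's strategy guarantees $V_m$ against all replies. The unplayed rounds could add at most $\kappa(m-Rn)$ to each coordinate, so $\psi(\ell^R)\ge V_m-O(m^{9/10})$. This proves (\ref{claim}).

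By (\ref{second}) and (\ref{ref})--(\ref{claim}), the maximum-likelihood decision has error probability at most
\[
e^{-V_m}+(M+1)^R\exp\big(-V_m+O(m^{9/10})\big).
\]
The lower bound follows.

\section{Proof of Theorem~\ref{thm:chernoff}}\label{app:chernoff}

The upper bound follows by integrating (\ref{identity}), since $U_s\ge0$ and $\bQ_m\in\Qc_m$ on every path.

For the lower bound, let $t=\lceil\sqrt m\rceil$. We may assume $t\ge4\gamma$ and $Mt\le m$. Apply the first $m-Mt$ compressors of a design maximizing $F_s$, followed by a probe of weight $s$ and length $t$. By Lemma~\ref{lem:score}, omitting $Mt$ compressors lowers $F_s$ by at most $\kappa Mt$. Lemmas~\ref{lem:like} and~\ref{lem:probe} give
\[
\int\prod_ip_i^{s_i}\le\exp\Big(-\max_{\Qc_m}F_s+\kappa Mt\Big)(1-2\gamma/t)^{-m/2}.
\]
The last factor is at most $e^{2\gamma m/t}$, as required.

For concavity, put $\bD_i=\bJ_i-\bJ_s$ and $\bX_{i,\theta}=\bJ_s+\bQ+\theta\bD_i$. Since $\sum_is_i\bD_i=\bzero$, Taylor's formula for $\log\det$ gives
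\[
F_s(\bQ)=\text{const}-\frac12\sum_is_i\int_0^1(1-\theta)\tr\big(\bX_{i,\theta}^{-1}\bD_i\bX_{i,\theta}^{-1}\bD_i\big)\,d\theta .
\]
Each trace is the quadratic form of $\bX^{-1}\otimes\bX^{-1}$ at the vectorization of $\bD_i$. The map $\bX\mapsto\bX^{-1}\otimes\bX^{-1}$ is convex on positive definite matrices (see \cite{Ando}). Indeed, by congruence it suffices to check $\bX=\bI$, where its second derivative in a symmetric direction $\bW$ is $2(\bW^2\otimes\bI+\bW\otimes\bW+\bI\otimes\bW^2)\succeq0$.

Finally, the Schur--Horn theorem shows that any $\bQ\succeq0$ of rank at most $m$ is a sum of $m$ matrices $\ba_k\ba_k^T$ of equal trace. So $\Qc_m=\{\bQ\succeq0:\tr\bQ\le m\}$ when $m\ge N$, and this set is convex.

\section{Proofs of Theorems~\ref{thm:detect} and~\ref{thm:sym}}\label{app:detect}

For a Gaussian prior, $\EX e^{-\bx^T\bQ\bx/2}=e^{-G(\bP,\bQ)}$, so $\Lambda_m=H_O$.

\emph{Converses.} For any policy and any symmetric prior, the likelihood ratio against $\bx=\bzero$ is
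\[
\EX_\bx e^{\bb_m^T\bx-\bx^T\bQ_m\bx/2}
=\EX_\bx\big[\cosh(\bb_m^T\bx)e^{-\bx^T\bQ_m\bx/2}\big]\ge e^{-\Lambda_m}.
\]
Thus $\Pr(\text{miss})\ge(1-\Pr(\text{false alarm}))e^{-\Lambda_m}$. In particular, the two error probabilities sum to at least $e^{-\Lambda_m}$. This proves both converses.

\emph{The test.} Apply a fixed design with matrix $\bQ$, and form $\bb=\sum_ky_k\ba_k$. Then apply $\bb/\|\bb\|$ a further $t$ times, using the zero compressor if $\bb=\bzero$. Let $T$ be the sum of these $t$ outputs divided by $\sqrt t$. When $\bx=\bzero$, we have $\bb\sim\Nc(\bzero,\bQ)$ and $T\sim\Nc(0,1)$, so $\Pr_0(T>\tau)\le e^{-\tau^2/2}$ for $\tau\ge0$.

Put $\eta=\|\bb\|/\sqrt t$. For any fixed $\bx$,
\[
\Pr\nolimits_\bx(T\le\tau\mid\bb)\le\EX_\bx[e^{\eta(\tau-T)}\mid\bb]=e^{\tau\eta+\eta^2/2-\bb^T\bx}.
\]
The likelihood ratio of the first batch is $e^{\bb^T\bx-\bx^T\bQ\bx/2}$, so $\bb^T\bx$ cancels on changing measure. For any event $\mathcal A$ determined by $\bb$,
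\begin{equation}\label{miss}
\Pr\nolimits_\bx(\mathcal A,\ T\le\tau)\le e^{-\bx^T\bQ\bx/2}\ \EX_0\big[1_{\mathcal A}\,e^{\tau\eta+\eta^2/2}\big].
\end{equation}

\emph{Achievability in Theorem~\ref{thm:sym}.} Take $\bQ$ attaining $\Lambda_m$. Let $\mathcal A=\{\|\bb\|^2\le2m/\delta\}$ and $\tau^2=2\log(2/\delta)$. Declare that no signal is present exactly when $\mathcal A$ holds and $T\le\tau$. By Markov's inequality, the false-alarm probability is at most $\delta/2+\delta/2$. On $\mathcal A$,
\[
\tau\eta+\eta^2/2\le\tau^2/2+\eta^2\le\log(2/\delta)+2m/(\delta t).
\]
Averaging (\ref{miss}) over the prior proves the claim.

\emph{Achievability in Theorem~\ref{thm:detect}.} Start from a design with gain $\Gamma$. The claim is trivial if $\Gamma\le125$. Otherwise set
\[
\varepsilon=\Gamma^{-1/3},\qquad t=\lceil\varepsilon m\rceil\le m,\qquad\theta=\varepsilon^2m/4 .
\]
We modify the design in two ways.

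First, reorder its compressors so that each has the largest marginal gain among those remaining. Posterior covariances decrease, so the successive gains are nonincreasing. The first $m-t$ compressors therefore give a matrix $\bQ'$ with $G(\bP,\bQ')\ge(1-t/m)\Gamma$.

Second, cap the eigenvalues $\mu_n'$ of $\bQ'$ at $\theta$. To do so, multiply each compressor by the matrix $\bS$ that has the eigenvectors of $\bQ'$ and eigenvalues $\min(1,\sqrt{\theta/\mu_n'})$, read as $1$ when $\mu_n'=0$. This preserves the norm constraint and gives $\bQ=\bS\bQ'\bS$. With $\bW=(\bQ')^{1/2}\bP(\bQ')^{1/2}$, we have $\bI+\bS\bW\bS\succeq\bS(\bI+\bW)\bS$. Using $\log u\le u/e$ and $\tr\bQ'\le m$,
\[
G(\bP,\bQ)\ge G(\bP,\bQ')-\frac12\sum_{\mu_n'>\theta}\log\frac{\mu_n'}\theta
\ge(1-\varepsilon-1/m)\Gamma-\varepsilon^{-2}.
\]

Run the test with this $\bQ$, and declare a signal exactly when $T>\tau:=\sqrt{2\Gamma}$. The false-alarm probability is at most $e^{-\Gamma}$. Since $\varepsilon t\ge4\theta$,
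\[
\tau\eta+\eta^2/2\le\varepsilon\tau^2/2+\eta^2/\varepsilon\le\varepsilon\Gamma+\|\bb\|^2/(4\theta).
\]
The eigenvalues $\mu_n$ of $\bQ$ are at most $\theta$ and sum to at most $m$. Hence
\[
\EX_0e^{\|\bb\|^2/(4\theta)}=\prod_n\Big(1-\frac{\mu_n}{2\theta}\Big)^{-1/2}\le e^{m/(2\theta)}=e^{2/\varepsilon^2}.
\]
Average (\ref{miss}) over the prior, with $\mathcal A$ the sure event. The negative logarithm of the miss probability is at least
\[
(1-2\varepsilon-1/m)\Gamma-3\varepsilon^{-2}=\Gamma-5\Gamma^{2/3}-\Gamma/m .
\]
Taking $\Gamma=H_O$ completes the proof.

\section{Proof of Theorem~\ref{thm:white}}\label{app:white}

Let $f(s)=F_s(\ba\ba^T)$ for a unit vector $\ba$. The asserted value is $m\min_{i<j}\max_{s\in[i,j]}f(s)$. A list of $m$ orthonormal compressors has $F_s(\bQ)=mf(s)$, so it guarantees this value by Remark~\ref{rem:bounds}.

For the reverse inequality, take a minimizing pair $i,j$. On $[i,j]$ the function $f$ is concave and vanishes at both ends, so it has a maximizer $s$ in the relative interior. Its derivative along the edge is $z_i-z_j$. Together with (\ref{proper}), this gives
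\[
z_i(\bzero,\ba,s)=z_j(\bzero,\ba,s)=f(s).
\]
Let nature always play this $s$, and write $\bP_s=\lambda\bI$. By (\ref{update}), the score telescopes to
\[
\ell_i=G_i(\bQ_m)-G_s(\bQ_m)+\tfrac12\tr\big((\bJ_i-\bJ_s)(\bP_s-\bC_s(\bQ_m))\big)=\sum_n\varphi_i(\mu_n),
\]
where the $\mu_n$ are the eigenvalues of $\bQ_m$ and
\[
\varphi_i(0)=0,\qquad
\varphi_i'(\mu)=\frac{(\lambda_i^{-1}-\lambda^{-1})^2}{2(\lambda_i^{-1}+\mu)(\lambda^{-1}+\mu)^2}.
\]
Thus $\varphi_i$ is nondecreasing and concave. At most $m$ eigenvalues are nonzero, and their sum is at most $m$. By Jensen's inequality,
\[
\ell_i\le m\varphi_i(1)=mz_i(\bzero,\ba,s)=mf(s).
\]
The same bound holds for $\ell_j$, so $V_m\le mf(s)$.

\end{document}
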